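\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\Mb{\mathbf M}\def\Sb{\mathbf S}\def\Tb{\mathbf T}\def\Ub{\mathbf U}
\def\Xb{\mathbf X}\def\Pb{\mathbf P}\def\Eb{\mathbf E}\def\Gb{\mathbf G}
\def\Hb{\mathbf H}\def\Iden{\mathbf I}\def\one{\mathbf 1}
\def\xb{\mathbf x}\def\zb{\mathbf z}\def\ub{\mathbf u}\def\wb{\mathbf w}
\def\sv{\mathbf s}\def\tb{\mathbf t}\def\hb{\mathbf h}
\def\thb{\boldsymbol\theta}\def\alb{\boldsymbol\alpha}\def\zeb{\boldsymbol\zeta}
\def\deb{\boldsymbol\delta}\def\omb{\boldsymbol\omega}\def\Pib{\boldsymbol\Pi}
\def\E{\mathbb E}\def\HH{\mathbb H}\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}\def\Tr{\operatorname{Tr}}\def\osc{\operatorname{osc}}
\def\diag{\operatorname{diag}}\def\med{\operatorname{med}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The joint distribution of Tyler's Mahalanobis distances\\ in every dimension}
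\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier detection, texture estimation and goodness-of-fit testing use the Mahalanobis distances of all $K$ observations at once. When the scatter matrix is estimated robustly, these distances are coupled through a fixed-point equation. This paper determines their joint law for Tyler's estimator. For real or complex compound-Gaussian data of any dimension $m<K$, with arbitrary textures, the squared distances are, up to a common factor, the textures multiplied by $K$ independent Beta prime variables, with a total variation error of at most $C/\sqrt K$. The constant is absolute and this uniform rate cannot be improved. By contrast, the chi-squared model is valid for the whole sample if and only if $m^2/K\to0$. The proof rests on an exact identity: the score function of the robust log-distances is given by a conditional expectation of the classical distances of the unobserved Gaussian cores. For a new observation, we also prove that the Beta prime approximation proposed by Dra\v skovi\'c and Pascal holds for the suitably scaled Tyler estimator, with error $C/K$, whenever $K\ge m+5$.
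\end{abstract}

\section{Introduction}

Many signal processing methods reduce a sample of $K$ vectors of dimension $m$ to their $K$ Mahalanobis distances. The largest distances point to anomalies, the histogram is used to select a clutter model, and each distance estimates the local power of one observation. For Gaussian data and the sample covariance matrix (SCM), Wishart theory gives the law of one squared distance. It is a scaled Beta law if the vector belongs to the sample \cite{wilks}, and a scaled Beta prime law if it does not.

In impulsive environments \cite{ollila}, or in the presence of outliers \cite{rvz}, the SCM is replaced by a robust estimator, such as Maronna's \cite{maronna} or Tyler's \cite{tyler,pascal}. The distances are then defined implicitly, and thresholds are set by approximation. The usual choice is the chi-squared limit. For estimators based on the minimum covariance determinant, Hardin and Rocke \cite{hardin} and Cerioli \cite{cerioli} proposed Wishart-type corrections supported by simulation.

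Dra\v skovi\'c and Pascal \cite{dp} gave a reason to expect Wishart behavior from $M$-estimators. They wrote each observation as a multiple of a hidden Gaussian vector, its \emph{core}, and compared the $M$-estimator with the SCM of the cores. For fixed $m$ and $K\to\infty$, they computed the variance of the relative difference between the two resulting distances, which is of order $1/(mK)$ for Tyler's estimator. On this basis they recommended the Beta prime law for outlier thresholds. Their analysis concerns one distance, computed at a point outside the sample, and gives no error bound at finite $K$. Screening a sample for outliers requires the joint law of $K$ distances, each of which has influenced the estimator.

High-dimensional theory has mostly addressed other questions. It compares robust estimators with sample covariance matrices \cite{dumbgen,cps,zcs}, and gives optimal error bounds for Tyler's estimator when $K/m$ exceeds a large constant \cite{lau}. Fluctuations are known for individual bilinear forms of its regularized version \cite{ckp} and for linear spectral statistics (see the account in \cite{esd}). The results closest to ours are \cite{zcs,rkn}. They show that Tyler's weights, which are the reciprocals of the squared distances, are uniformly close to a constant for Gaussian and related data when $m$ is proportional to $K$. We know of no earlier description of the joint law of their fluctuations.

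The main contribution of this paper is such a description, in total variation and for every $m<K$. Apart from their undetermined common scale, Tyler's squared distances behave as independent Beta prime variables multiplied by the textures. Any scale-invariant procedure built on them can therefore be analyzed in a scalar model with independent noise. Two further results lead to this one: an exact finite-sample identity linking the robust distances to those of the cores, and a non-asymptotic form of the proximity found in \cite{dp}.

Section \ref{sec:problem} sets out the model. Section \ref{sec:main} states the results, with particular cases and applications, and Section \ref{sec:concl} concludes. Complete proofs are in the appendices.

\textit{Notations} - Bold lowercase and uppercase letters denote vectors and matrices, $^H$ is the conjugate transpose and $\one$ is the vector of ones. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. $\TV$ is the total variation distance between laws. For positive numbers $d_1,\dots,d_K$, we write $[d_k]$ for the vector $(d_1,\dots,d_K)/\sum_jd_j$. The letters $c,C$ denote positive absolute constants that may change from line to line, $C_q$ depends only on $q$, and $x\asymp y$ means $cy\le x\le Cy$.

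\section{Problem formulation}
\label{sec:problem}

\subsection{Gaussian-core model}
The data lie in $\mathbb F^m$, where $\mathbb F=\mathbb C$ or $\mathbb R$, and $1\le m<K$. Set $\kappa=1$ in the complex case, $\kappa=1/2$ in the real case, and
\[
a=\kappa m,\qquad b=\kappa(K-m),\qquad N=\kappa K,\qquad n=\min(m,K-m).
\]
As in \cite{dp}, the observations are centered and written
\begin{equation}\label{model}
\zb_k=\sqrt{\tau_k}\,\xb_k,\qquad k=1,\dots,K.
\end{equation}
The cores $\xb_k$ are independent centered Gaussian vectors, circular in the complex case, with an unknown positive definite covariance $\Mb$. The textures $\tau_k$ are positive. Every centered elliptical sample without an atom at zero has this form, if $\tau_k$ may depend on $\xb_k$.

We call the sample \emph{compound-Gaussian} if $(\tau_1,\dots,\tau_K)$ is independent of the cores. The textures may be deterministic or mutually dependent, and need no moments. This includes Student and K-distributed data, as well as Gaussian data with any number of outliers in power.

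\subsection{Tyler's estimator}
Tyler's estimator is the positive definite solution of
\begin{equation}\label{tyler}
\widehat\Mb=\frac mK\sum_{k=1}^K\frac{\zb_k\zb_k^H}{\zb_k^H\widehat\Mb^{-1}\zb_k}.
\end{equation}
Almost surely it exists and is unique up to a positive factor \cite{tyler,pascal}. Equation \eqref{tyler} is unchanged if each $\zb_k$ is replaced by $\xb_k$.

\subsection{Mahalanobis distances}
The squared robust distances are
\begin{equation}\label{dist}
\Delta_k^2=\zb_k^H\widehat\Mb^{-1}\zb_k=\tau_kd_k,\qquad d_k=\xb_k^H\widehat\Mb^{-1}\xb_k .
\end{equation}
Since the scale of $\widehat\Mb$ is arbitrary, \eqref{tyler} determines only $[\Delta_k^2]$.

Let $\Sb=\sum_j\xb_j\xb_j^H$ and $\Sb_k=\Sb-\xb_k\xb_k^H$. The SCM of the cores is $\widehat\Mb_{SCM}=\Sb/K$. The leverage and the leave-one-out distance of the $k$th core are
\[
\ell_k=\xb_k^H\Sb^{-1}\xb_k,\qquad L_k=\xb_k^H\Sb_k^{-1}\xb_k=\frac{\ell_k}{1-\ell_k}.
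\]
One has $\sum_k\ell_k=m$ and $\ell_k\sim\mathrm{Beta}(a,b)$. Hence $L_k$ has the Beta prime law $\beta'(a,b)$, with density proportional to $x^{a-1}(1+x)^{-a-b}$. This is the law of the ratio of independent Gamma variables with shapes $a$ and $b$.

\section{Main contribution}
\label{sec:main}

\subsection{Joint distribution of the distances}

\begin{Thm}\label{thm-main}
Let $B_1,\dots,B_K$ be independent $\beta'(a,b)$ variables, independent of the textures. For all $1\le m<K$ and all $\Mb$,
\begin{equation}\label{main}
\TV\big([d_k],[B_k]\big)\le\frac C{\sqrt K}.
\end{equation}
Consequently, for every compound-Gaussian sample,
\begin{equation}\label{main2}
\TV\big([\Delta_k^2],[\tau_kB_k]\big)\le\frac C{\sqrt K}.
\end{equation}
For $m=1$ and for $m=K-1$, the left side of \eqref{main} is at least $c/\sqrt K$.
\end{Thm}

\begin{remark}
Although $\zb_k$ is used to compute $\widehat\Mb$, its distance follows the \emph{out-of-sample} Wishart law, and not the in-sample Beta law. The reason is that \eqref{tyler} gives every weighted observation the same leverage $m/K$. Deleting the $k$th term of the sum therefore multiplies $\Delta_k^2$ by $K/(K-m)$, a factor that does not depend on $k$.
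\end{remark}

The proof uses two results of separate interest. The first is exact. Let $\HH=\{\tb\in\mathbb R^K:\sum_kt_k=0\}$, and define $\thb\in\HH$ by $\theta_k=\log d_k-K^{-1}\sum_j\log d_j$. Functions on $\HH$ are extended to $\mathbb R^K$ so as to be constant in the direction $\one$.

\begin{Thm}\label{thm-exact}
For all $1\le m<K$, the following hold.
\begin{enumerate}
\item Given the Gram matrix of the unit vectors $\ub_k=\widehat\Mb^{-1/2}\zb_k/\Delta_k$, the vector $\thb$ has a density on $\HH$ proportional to $\det\big(\sum_ke^{\theta_k}\ub_k\ub_k^H\big)^{-\kappa K}$.
\item The unconditional density $f$ of $\thb$ is smooth and positive, and
\begin{equation}\label{score}
\partial_k\log f(\thb)=\kappa\Big(m-\E\big[\xb_k^H\widehat\Mb_{SCM}^{-1}\xb_k\,\big|\,\thb\big]\Big)=a-N\,\E[\ell_k\,|\,\thb].
\end{equation}
\item For fixed $K$, the law of $\thb$ in dimension $K-m$ is the law of $-\thb$ in dimension $m$.
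\end{enumerate}
\end{Thm}
\begin{IEEEproof}See Appendix \ref{app-exact}.\end{IEEEproof}

The second result shows that the order $1/(mK)$ found in \cite{dp} persists inside the sample and in every dimension, once $m$ is replaced by $n$.

\begin{Thm}\label{thm-prox}
Let $(\widehat L_k)$ be the unique positive multiple of $(d_k)$ such that $\sum_k\widehat L_k/(1+\widehat L_k)=m$. For all $1\le m<K$, all $k$ and all $q\ge1$,
\[
\big\|\min\big(1,|\log(L_k/\widehat L_k)|\big)\big\|_{L^q}\le\frac{C_q}{\sqrt{nK}}.
\]
\end{Thm}
\begin{IEEEproof}See Appendix \ref{app-prox}.\end{IEEEproof}

\begin{IEEEproof}[Proof sketch of Theorem \ref{thm-main}]
A Poincar\'e inequality bounds the squared total variation distance by the mean squared difference between \eqref{score} and the score of the independent model. Inserting Theorem \ref{thm-prox} directly gives a bound of order one, because $K$ small errors add up.

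The remaining gain comes from the conditional expectation in \eqref{score}. Exchange $\ub_1$ and $\ub_2$ while keeping all distances fixed. To leading order, this reverses the difference between the first two errors. By Theorem \ref{thm-exact}, it changes the likelihood only by a factor $1+O(K^{-1/2})$. The conditional mean of the difference is thus smaller than the difference itself by a factor $K^{-1/2}$. An error common to all coordinates is absorbed by the scale. Appendix \ref{app-main} gives the full proof.
\end{IEEEproof}

\subsection{Particular cases}

\subsubsection{Low dimension}
If $\Mb$ were known, the squared distances of the cores would be independent scaled chi-squared variables. The next result gives the exact range in which this model survives the estimation of $\Mb$.

\begin{corollary}\label{cor-chi}
Let $G_1,\dots,G_K$ be independent Gamma variables with shape $a$ and unit scale. Then
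\begin{equation}\label{chi}
c\min\big(1,m/\sqrt K\big)\le\TV\big([B_k],[G_k]\big)\le Cm/\sqrt K .
\end{equation}
As $K\to\infty$, $\TV([d_k],[G_k])$ tends to $0$ if and only if $m^2/K\to0$. It tends to $1$ if $m^2/K\to\infty$.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app-chi}.\end{IEEEproof}

\subsubsection{Nearly square samples}
Combine Corollary \ref{cor-chi} with part 3 of Theorem \ref{thm-exact}. When $(K-m)^2/K\to0$, Tyler's weights $1/d_k$ are asymptotically independent Gamma variables of shape $b$, up to scale. If $K-m$ stays bounded, the weights therefore do not concentrate, and the distances have power-law tails even for Gaussian data.

\subsubsection{A new observation}
The approximation proposed in \cite{dp} also holds uniformly in the dimension. To state it, the scale of $\widehat\Mb$ must be fixed. We impose $K^{-1}\sum_kd_k=m$, an identity that the SCM satisfies automatically. This normalization is observable for Gaussian data. Otherwise it refers to the cores.

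\begin{Thm}\label{thm-out}
Let $\xb_0$ be a further independent core. With this normalization, for all $m\ge1$ and $K\ge m+5$,
\[
\TV\Big(\xb_0^H\widehat\Mb^{-1}\xb_0,\ K\beta'\big(\kappa m,\kappa(K-m+1)\big)\Big)\le\frac CK .
\]
\end{Thm}
\begin{IEEEproof}See Appendix \ref{app-out}.\end{IEEEproof}

\subsection{Application to outlier detection}

\begin{corollary}\label{cor-det}
Consider a compound-Gaussian sample, a decision rule based on $[\Delta_k^2]$, and a loss with values in $[0,1]$ that may depend on the textures. The risk differs by at most $C/\sqrt K$ from the risk of the same rule applied to $[\tau_kB_k]$.

In particular, suppose that the regular observations share a texture $\tau_0$ and that the others have larger textures. Let $\lambda$ be the $(1-P_{fa})$-quantile of $\max_kB_k/\med_kB_k$. The probability that some regular observation satisfies $\Delta_k^2>\lambda\med_j\Delta_j^2$ is at most $P_{fa}+C/\sqrt K$.
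\end{corollary}
\begin{IEEEproof}
Condition on the textures and apply \eqref{main}. For the second statement, use $\med_j(\tau_jB_j)\ge\tau_0\med_jB_j$.
\end{IEEEproof}

The first statement also covers false discovery rates, detection probabilities, and the level and power of any scale-invariant goodness-of-fit test on the distances. None of them requires a separate random matrix analysis.

\subsection{Discussion}
\begin{enumerate}
\item With $\Mb$ known, the textures are observed through independent Gamma noise. With $\Mb$ unknown, Tyler's distances show them, up to scale, through nearly independent Beta prime noise. Estimating $\Mb$ thus amounts to dividing each distance by an independent Gamma variable of shape $\kappa(K-m)$.

\item This noise is unavoidable for linearly invariant procedures. Suppose that an oracle reveals every texture except $\tau_k$, and rescale the other observations accordingly. The maximal invariant is the row space of the data matrix. By \eqref{macg} below, its likelihood depends on the data only through the $k$th leverage. The leave-one-out distance is therefore sufficient for $\tau_k$ among invariant statistics, and its law is exactly that of $\tau_kB_k$. Up to a common scale and the error in \eqref{main2}, Tyler's estimator attains this oracle law for all $k$ at once.

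\item The results concern Tyler's estimator with a known center. For other $M$-estimators the textures enter $\widehat\Mb$, and we make no claim about them. For elliptical samples that are not compound-Gaussian, \eqref{main} still describes $[\Delta_k^2/\tau_k]$, but \eqref{main2} is not asserted. The errors are additive, and the constants have not been evaluated numerically.
\end{enumerate}

\section{Conclusions}
\label{sec:concl}
The Gaussian cores were introduced in \cite{dp} as a device for asymptotic comparison. For Tyler's estimator they also give the exact score function of the robust distances. Together with exchangeability, this identity turns a second-order proximity statement into a description of the whole vector of distances. The description has an optimal uniform error and holds as soon as there are more observations than dimensions. Unknown location and outliers with arbitrary directions remain to be treated.

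\appendices

\section{Proof of Theorem \ref{thm-exact}}
\label{app-exact}
All the distances are invariant under invertible linear maps, so we take $\Mb=\Iden$ in every appendix. The tools of this appendix are classical: determinantal measures \cite{lyons}, the convex formulation of radial isotropy \cite{barthe}, the matrix angular Gaussian density \cite{chikuse}, conditioning in location families \cite{fisher}, and Gale duality \cite{gale}.

\emph{Step 1: coordinates.} Let $V$ be an $m$-dimensional subspace of $\mathbb F^K$. Let the columns of $\Ub^H$ be an orthonormal basis of $V$, and put $\Pb=\Ub^H\Ub$ and $\ell_k(V)=P_{kk}$. For an $m$-subset $I$ of $\{1,\dots,K\}$, put $\mu_V(I)=|\det\Ub_I|^2$, where $\Ub_I$ consists of the columns indexed by $I$. By the Cauchy--Binet formula, $\mu_V$ is a probability measure, and
\begin{equation}\label{dpp}
\mu_V(k\in I)=P_{kk},\qquad \mu_V(j,k\in I)=P_{jj}P_{kk}-|P_{jk}|^2\quad(j\ne k).
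\end{equation}
We consider only subspaces for which every $\mu_V(I)$ is positive.

For $\tb\in\mathbb R^K$, write $\tb\cdot V=\diag(e^{t_k/2})V$ and $t(I)=\sum_{k\in I}t_k$. Define
\[
\Psi_V(\tb)=N\log\det\big(\Ub\diag(e^{t_k})\Ub^H\big)-a\sum_kt_k=N\log\sum_I\mu_V(I)e^{t(I)}-a\sum_kt_k .
\]
Since $\mu_{\tb\cdot V}(I)$ is proportional to $e^{t(I)}\mu_V(I)$,
\begin{equation}\label{cocycle}
\partial_k\Psi_V(\tb)=N\ell_k(\tb\cdot V)-a,\qquad \Psi_{\tb\cdot V}(\tb')=\Psi_V(\tb+\tb')-\Psi_V(\tb).
\end{equation}
The function $\Psi_V$ is constant in the direction $\one$. It is strictly convex and coercive on $\HH$, because for nonzero $\tb\in\HH$ the numbers $t(I)$ take both signs. Call a subspace \emph{balanced} if all its $\ell_k$ equal $m/K$. Since $\Psi_V$ has exactly one critical point on $\HH$, there is a unique decomposition $V=\thb\cdot V_0$ with $\thb\in\HH$ and $V_0$ balanced.

Now let $V$ be the range of $\Xb^H$, where $\Xb=(\xb_1,\dots,\xb_K)$. Then $\ell_k(V)=\ell_k$. By \eqref{tyler}, the vectors $\xb_k/\sqrt{d_k}$ all have leverage $m/K$. Hence $\thb$ is the vector in the theorem, and the projector onto $V_0$ is $m/K$ times the Gram matrix of the $\ub_k$.

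\emph{Step 2: density.} The matrix $\Ub=\Sb^{-1/2}\Xb$ is independent of $\Sb$. The law of $\Xb\diag(e^{t_k/2})$ has density
\[
\exp\Big(-a\sum_kt_k-\kappa\Tr\big[\Sb(\Ub\diag(e^{-t_k})\Ub^H-\Iden)\big]\Big)
\]
with respect to the law of $\Xb$. Integrating over $\Sb$ with the Wishart Laplace transform gives, for $\phi\ge0$,
\begin{equation}\label{macg}
\E\,\phi(\tb\cdot V)=\E\big[\phi(V)e^{-\Psi_V(-\tb)}\big].
\end{equation}
By \eqref{cocycle}, $\Psi_V(-\tb)=\Psi_{V_0}(\thb-\tb)-\Psi_{V_0}(\thb)$. Thus \eqref{macg} says that the law of $(V_0,\thb)$, multiplied by $e^{\Psi_{V_0}(\thb)}$, is invariant under translations of $\thb$. This measure is finite when $\thb$ is restricted to a bounded set, since $\Psi_{V_0}(\mathbf 0)=0$ and $|\partial_k\Psi_{V_0}|\le N$. By uniqueness of Lebesgue measure, the law of $(V_0,\thb)$ is
\begin{equation}\label{joint}
e^{-\Psi_{V_0}(\thb)}\,\varpi(dV_0)\,d\thb
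\end{equation}
for a finite measure $\varpi$. Because the cores are exchangeable, $\varpi$ is invariant under permutations of the coordinates.

Part 1 follows from \eqref{joint}. For part 2, differentiate $f(\thb)=\int e^{-\Psi_{V_0}(\thb)}\varpi(dV_0)$ and use \eqref{cocycle}. This is legitimate because the derivatives of $\Psi_{V_0}$ of each positive order are bounded uniformly in $V_0$.

\emph{Step 3: duality.} The subspace $V$ is uniformly distributed, and so is $V^\perp$. Moreover $\ell_k(V^\perp)=1-\ell_k(V)$ and $(\thb\cdot V_0)^\perp=(-\thb)\cdot V_0^\perp$, where $V_0^\perp$ is balanced. This proves part 3. The same map replaces $L_k$ and $\widehat L_k$ by their reciprocals. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm-prox}}
\label{app-prox}
By duality we may assume $m\le K/2$. By enlarging the constants we may also assume that $K$ exceeds a fixed number. Put
\[
p=m/K,\qquad \eps=(mK)^{-1/2},\qquad\text{so that}\quad K^{-1}\le\eps\le K^{-1/2}.
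\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C_DK^{-D}$ for every $D$. For deterministic $t$, we write $Y\prec t$, or $Y=O_\prec(t)$, if there is such an event $\Omega$ with $\|Y1_\Omega\|_{L^q}\le C_qt$ for every $q$. All constants are uniform in $m$ and in the indices.

These bounds can be multiplied, and summed over polynomially many indices. If $Y_k\prec t$, then $\max_k|Y_k|\le K^{1/10}t$ w.o.p., by Markov's inequality. If $Y\prec t$, $|Y|\le K^C$ and $t\ge K^{-C}$, then $\|Y\|_{L^q}\le C_qt$.

Write $\xb_k=\sqrt{\rho_k}\,\sv_k$ with $\|\sv_k\|^2=m$. The $\rho_k$ and $\sv_k$ are all independent, $\E\rho_k=1$, and $\|\rho_k-1\|_{L^q}\le C_qm^{-1/2}$. Also $\sum_k\rho_k\le2K$ w.o.p. Put $\Tb=\sum_j\sv_j\sv_j^H$, and let $\Tb_k$ and $\Tb_{jk}$ be this sum without the indicated terms. We use three standard facts.
\begin{itemize}
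\item[(a)] W.o.p., all eigenvalues of $\Sb,\Sb_k,\Tb,\Tb_k,\Tb_{jk}$ lie in $[cK,CK]$. For Gaussian vectors with at most two removed, this is the usual bound on extreme singular values, since $m\le0.6(K-2)$. If $m\ge\log^2K$, it transfers to the $\sv_j$, because all $\rho_j\in[1/2,2]$ w.o.p. Otherwise, apply Hoeffding's inequality to each matrix entry.
\item[(b)] For deterministic Hermitian $\Gb$, $\|\sv_k^H\Gb\sv_k-\Tr\Gb\|_{L^q}\le C_q\|\Gb\|_F$. Indeed, one may take $\Gb$ traceless, and then Jensen's inequality in $\rho_k$ reduces the claim to the Gaussian case.
\item[(c)] For independent centered Euclidean vectors $Y_j$ and $q\ge2$, the $L^q$ norm of $\|\sum_jY_j\|$ is at most $C_q(\sum_j\|Y_j\|_{L^q}^2)^{1/2}$ (Marcinkiewicz--Zygmund).
\end{itemize}
Define
\[
\wb_k=\Tb_k^{-1}\sv_k,\qquad A_k=\sv_k^H\wb_k,\qquad \pi_{kj}=|\sv_j^H\wb_k|^2/A_k\ \ (j\neq k),\qquad\pi_{kk}=0 .
\]
The matrix $\Pib=(\pi_{kj})$ is stochastic. By (a), $A_k\asymp p$ w.o.p. Applying (b) to $\sv_k$, given the other vectors, yields $\pi_{kj}\prec1/K$. Moreover $\pi_{kj}A_k/(1+A_k)^2=|\sv_j^H\Tb^{-1}\sv_k|^2$ for $j\ne k$. Hence $\Pib$ is reversible for weights that are, w.o.p., all of order $p$.

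We also note that, w.o.p., for all $\tb\in\mathbb R^K$,
\begin{equation}\label{frob}
\Big\|\sum_jt_j\sv_j\sv_j^H\Big\|_F^2=\sum_{i,j}t_it_j|\sv_i^H\sv_j|^2\le\sum_it_i^2\,\sv_i^H\Tb\sv_i\le CmK\|\tb\|^2 .
\end{equation}

\emph{Step 1: the distances of the cores.} Let $\Eb_k=\Sb_k-\Tb_k=\sum_{j\ne k}(\rho_j-1)\sv_j\sv_j^H$. Apply (c) given all the $\sv_j$:
\[
\frac{\wb_k^H\Eb_k\wb_k}{A_k}=\sum_j(\rho_j-1)\pi_{kj}\prec\eps,\qquad \|\Eb_k\wb_k\|^2\prec p .
\]
The resolvent identity reads $\sv_k^H\Sb_k^{-1}\sv_k=A_k-\wb_k^H\Eb_k\wb_k+(\Eb_k\wb_k)^H\Sb_k^{-1}\Eb_k\wb_k$. The last term is $O_\prec(p/K)$, so
\begin{equation}\label{step1}
\log L_k=\log\rho_k+\log A_k+O_\prec(\eps).
\end{equation}

\emph{Step 2: $\Pib$ is a contraction.} The vector $(\xb_j^H\Sb_k^{-1}\sv_k)_{j\ne k}$ has a uniformly distributed direction, by rotational invariance of the Gaussian matrix $(\xb_j)_{j\neq k}$. Its squared norm is $\sv_k^H\Sb_k^{-1}\sv_k\asymp p$ w.o.p. Hence, w.o.p., at least $0.9K$ of its entries have squared modulus at least $cp/K$. At most $0.1K$ indices have $\rho_j>20$. Finally,
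\[
\sum_{j\ne k}\big|\sv_j^H(\Sb_k^{-1}\sv_k-\wb_k)\big|^2\le\|\Tb_k\|\,\|\Sb_k^{-1}\Eb_k\wb_k\|^2\prec p/K .
\]
It follows that, w.o.p., every row of $\Pib$ has at least $3K/4$ entries exceeding $c/K$. Any two rows share at least $K/2$ such columns. Writing $\osc\tb=\max_kt_k-\min_kt_k$, we obtain, for an absolute $c_0>0$,
\begin{equation}\label{doeblin}
\osc(\Pib\tb)\le(1-c_0)\osc\tb\qquad\text{for all }\tb\in\mathbb R^K.
\end{equation}

\emph{Step 3: the initial imbalance.} Put $\zeta_k=\log(A_k/\Tr\Tb^{-1})$. We claim that, for a random $g_0$ that does not depend on $k$,
\begin{equation}\label{zeta}
\zeta_k\prec K^{-1/2},\qquad(\Pib\zeb)_k=g_0+O_\prec(\eps).
\end{equation}
By (c), $\|\Tb_k-K\Iden\|_F\prec m\sqrt K$. Fact (b) with $\Gb=\Tb_k^{-1}-\Iden/K$ then gives $A_k-\Tr\Tb_k^{-1}\prec pK^{-1/2}$. The matrix $\Tb_k^{-1}-\Tb^{-1}=\wb_k\wb_k^H/(1+A_k)$ has trace norm at most $Cp/K$ w.o.p. This proves the first claim.

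For $j\ne k$, the variable $\zeta_j^{(k)}=\log(\sv_j^H\Tb_{jk}^{-1}\sv_j/\Tr\Tb_k^{-1})$ is independent of $\sv_k$. Since
\[
0\le\sv_j^H\Tb_{jk}^{-1}\sv_j-A_j\le|\sv_j^H\Tb_{jk}^{-1}\sv_k|^2\prec p/K,
\]
we have $\zeta_j^{(k)}-\zeta_j\prec1/K$. Therefore
\[
(\Pib\zeb)_k=\frac{\sv_k^H\Gb_k\sv_k}{A_k}+O_\prec(1/K),\qquad \Gb_k=\Tb_k^{-1}\Big(\sum_{j\ne k}\zeta_j^{(k)}\sv_j\sv_j^H\Big)\Tb_k^{-1}.
\]
By \eqref{frob}, $\|\Gb_k\|_F\prec K^{-2}\sqrt{mK}=p\eps$. So (b) gives $\sv_k^H\Gb_k\sv_k=\Tr\Gb_k+O_\prec(p\eps)$.

In $\Tr\Gb_k=\sum_{j\ne k}\zeta_j^{(k)}\sv_j^H\Tb_k^{-2}\sv_j$, replace $\zeta_j^{(k)}$ by $\zeta_j$, add the term $j=k$, and replace $\Tb_k$ by $\Tb$. Each change costs $O_\prec(p/K)$. For the first two, use $\sv_j^H\Tb_k^{-2}\sv_j\le Cp/K$. For the last, $\Tb_k^{-2}-\Tb^{-2}$ has trace norm at most $Cp/K^2$, while $\|\sum_j\zeta_j\sv_j\sv_j^H\|\le CK$ w.o.p. Thus
\[
(\Pib\zeb)_k=g_0e^{-\zeta_k}+O_\prec(\eps),\qquad g_0=\frac{\sum_j\zeta_j\,\sv_j^H\Tb^{-2}\sv_j}{\Tr\Tb^{-1}}\prec K^{-1/2}.
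\]
As $g_0(e^{-\zeta_k}-1)\prec1/K$, this proves \eqref{zeta}.

\emph{Step 4: the fixed point.} As in \cite{zcs}, we locate Tyler's weights by a perturbation argument in the supremum norm. Define
\[
F_k(\alb)=\log\Big[\sv_k^H\Big(\sum_{j\ne k}e^{-\alpha_j}\sv_j\sv_j^H\Big)^{-1}\sv_k\Big].
\]
The $k$th leverage of the family $(e^{-\alpha_j/2}\sv_j)$ has log-odds $F_k(\alb)-\alpha_k$. If this does not depend on $k$, the family is balanced. By the uniqueness in Appendix \ref{app-exact}, we then have $\theta_k=\log\rho_k+\alpha_k$ up to a common constant.

The quantity $e^{F_k(\alb)}$ has the two variational expressions
\[
\max_{\wb\neq\mathbf 0}\frac{|\wb^H\sv_k|^2}{\sum_{j\ne k}e^{-\alpha_j}|\sv_j^H\wb|^2}=\min\Big\{\sum_{j\ne k}e^{\alpha_j}|c_j|^2:\ \sum_{j\ne k}c_j\sv_j=\sv_k\Big\}.
\]
Choosing $\wb=\wb_k$ and $c_j=\sv_j^H\wb_k$ gives
\[
-\log\sum_j\pi_{kj}e^{-\alpha_j}\le F_k(\alb)-\log A_k\le\log\sum_j\pi_{kj}e^{\alpha_j}.
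\]
For $\|\alb\|_\infty\le1$, it follows that
\begin{equation}\label{lin}
F(\alb)\equiv\zeb+\Pib\alb+\omb,\qquad|\omega_k|\le\sum_j\pi_{kj}\alpha_j^2,
\end{equation}
where $\equiv$ means equality up to a multiple of $\one$. W.o.p., for every $\alb\in\HH$ with $\osc\alb\le K^{-1/3}$, \eqref{doeblin}--\eqref{lin} give
\[
\osc F(\alb)\le2K^{-2/5}+(1-c_0)K^{-1/3}+2K^{-2/3}\le K^{-1/3}.
\]
Brouwer's theorem provides such an $\alb$ with $F(\alb)\equiv\alb$. We fix this $\alb$ from now on.

Let $\bar\zeta$ be the average of the $\zeta_k$. Put $\deb=\alb-\zeb+\bar\zeta\one\in\HH$ and $\hb=\Pib\zeb-g_0\one+\omb$. Then
\begin{equation}\label{delta}
\deb\equiv\Pib\deb+\hb .
\end{equation}
By \eqref{doeblin} and \eqref{zeta}, $\|\deb\|_\infty\le C(K^{1/10}\eps+K^{-2/3})$ w.o.p., so $\|\deb\|_\infty^2\le C\eps$. Hence $\alpha_j^2\prec\eps$, and \eqref{lin} and \eqref{zeta} give $h_k\prec\eps$.

By \eqref{doeblin}, every nonconstant eigenvector of $\Pib$ has an eigenvalue of modulus at most $1-c_0$. Since $\Pib$ is reversible for comparable weights, \eqref{delta} implies $\|\deb\|\le C\|\hb\|\prec\sqrt K\eps$. The Cauchy--Schwarz inequality now gives $(\Pib\deb)_k\prec\eps$. So, by \eqref{delta}, $\alpha_k-\log A_k$ equals a common constant plus $O_\prec(\eps)$. For Appendix \ref{app-out}, we record that
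\begin{equation}\label{alpha}
\|\alb\|\prec1,\qquad\|\alb\|_\infty\le K^{-1/3}\ \text{ w.o.p.}
\end{equation}

\emph{Step 5: the scale.} Put $e_k=\log(L_k/\widehat L_k)$. By Step 4 and \eqref{step1}, $e_k=e_k'+c'$, where $e_k'\prec\eps$ and $c'$ is common to all $k$. The sums of $L_k/(1+L_k)$ and of $\widehat L_k/(1+\widehat L_k)$ both equal $m$. The mean value theorem, in logarithmic coordinates, gives $\sum_k\tilde v_ke_k=0$ with positive slopes $\tilde v_k$. Thus $|c'|\le\max_k|e_k'|$, and $\max_k|e_k|\le1$ w.o.p.

By (a), w.o.p. $L_k\le C\|\xb_k\|^2/K=Cp\rho_k$ and $\|\xb_k\|^2\le\|\Sb\|\le CK$. Hence
\begin{equation}\label{lev}
\ell_k\prec p,\qquad 1-\ell_k\ge c\ \text{ w.o.p.}
\end{equation}
So $\tilde v_k\asymp\ell_k$ w.o.p., and $|c'|\le Cm^{-1}\sum_k\ell_k|e_k'|\prec\eps$. We conclude that $e_k\prec\eps$, which implies the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm-main}}
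\label{app-main}
Since $1/B_k\sim\beta'(b,a)$, duality again lets us assume $m\le K/2$, with $K$ large. We keep the notation of Appendices \ref{app-exact} and \ref{app-prox}. Let $\Lambda(x)=e^x/(1+e^x)$ and
\[
\eta_k=\log L_k,\qquad y_k=\log\widehat L_k,\qquad v_k=\Lambda'(y_k).
\]
Then $\ell_k=\Lambda(\eta_k)$ and $e_k=\eta_k-y_k\prec\eps$. Both $y_k$ and $v_k$ are functions of $\thb$. From $|\Lambda''|\le\Lambda'$ we get
\begin{equation}\label{taylor}
e^{-|s|}\le\frac{\Lambda'(y+s)}{\Lambda'(y)}\le e^{|s|},\qquad|\Lambda(y+s)-\Lambda(y)-s\Lambda'(y)|\le\tfrac12\Lambda'(y)s^2e^{|s|}.
\end{equation}
By \eqref{lev}, $v_k\asymp\ell_k$ w.o.p. Hence $v_k\prec p$, and the event $\Omega_0=\{\sum_kv_k\ge c_1m\}$ holds w.o.p.\ for an absolute $c_1>0$. This event depends only on $\thb$.

\emph{Step 1: reduction to scores.} The density $\nu$ of $\log B_k$ satisfies $(\log\nu)'=a-N\Lambda$, so it is log-concave. Its variance is $\sum_{j\ge0}[(a+j)^{-2}+(b+j)^{-2}]\le C/m$. A log-concave law on $\mathbb R$ satisfies the Poincar\'e inequality with constant at most $12$ times its variance \cite{bobkov}, and the same constant holds for its powers. So, for a smooth positive probability density $h$ with respect to $\nu^{\otimes K}$,
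\begin{equation}\label{poinc}
\TV(h\nu^{\otimes K},\nu^{\otimes K})^2\le1-\Big(\int\sqrt h\,d\nu^{\otimes K}\Big)^2\le\frac Cm\int\|\nabla\log h\|^2h\,d\nu^{\otimes K}.
\end{equation}
The first inequality is Le Cam's. The second is the Poincar\'e inequality for $\sqrt h$.

The projection of $(\log B_k)$ onto $\HH$ has density $f_*(\thb)\propto\int\prod_k\nu(y_k+s)\,ds$. Given $\thb$, let $\gamma$ have density proportional to $s\mapsto\prod_k\nu(y_k+s)$. By \eqref{score},
\[
\partial_k\log(f/f_*)=-Nr_k,\qquad r_k=\E[\ell_k\,|\,\thb]-\E[\Lambda(y_k+\gamma)\,|\,\thb].
\]
Since $f/f_*$ is constant in the direction $\one$, we have $\sum_kr_k=0$. Take $h=f/f_*$ in \eqref{poinc}. By exchangeability,
\begin{equation}\label{reduce}
\TV([d_k],[B_k])^2\le\frac{CK^3}m\,\E r_1^2 .
\end{equation}

We will show that
\begin{equation}\label{pair}
\big\|(v_2r_1-v_1r_2)1_{\Omega_0}\big\|_{L^2}\le Cp^2\eps K^{-1/2}.
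\end{equation}
This suffices. Indeed, $\sum_j(v_jr_1-v_1r_j)=r_1\sum_jv_j$ and $|r_1|\le1$. Exchangeability and \eqref{pair} then give $\|r_1\|_{L^2}\le Cp\eps K^{-1/2}=C\sqrt m/K^2$, and \eqref{reduce} becomes \eqref{main}.

\emph{Step 2: the independent model.} The function $W(s)=-\sum_k\log\nu(y_k+s)$ has $W'(0)=Nm-aK=0$. On $\Omega_0$ we have $c_1m\le\sum_kv_k\le m$, so \eqref{taylor} gives
\[
c\eps^{-2}e^{-|s|}\le W''(s)\le\eps^{-2}e^{|s|}.
\]
Hence $W(s)-W(0)\ge c\eps^{-2}\min(s^2,|s|)$ for all $s$, and $W(s)-W(0)\le C$ for $|s|\le\eps$. It follows that $\E[\gamma^2e^{|\gamma|}\,|\,\thb]\le C\eps^2$ on $\Omega_0$.

Expand $\Lambda(y_k+\gamma)$ by \eqref{taylor}. The terms linear in $\gamma$ cancel in $v_2r_1-v_1r_2$. So, on $\Omega_0$,
\begin{equation}\label{D}
v_2r_1-v_1r_2=\E[D\,|\,\thb]+O(v_1v_2\eps^2),\qquad D=v_2\big(\ell_1-\Lambda(y_1)\big)-v_1\big(\ell_2-\Lambda(y_2)\big).
\end{equation}
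A second use of \eqref{taylor} gives
\begin{equation}\label{D2}
D=v_1v_2(e_1-e_2)+O_\prec(p^2\eps^2).
\end{equation}
Both remainders are acceptable for \eqref{pair}, because $\eps\le K^{-1/2}$.

\emph{Step 3: an antisymmetric substitute for $e_1-e_2$.} By \eqref{dpp},
\begin{align*}
q_1&:=\mu_V(1\in I,\,2\notin I)=\ell_1(1-\ell_2)+|P_{12}|^2,\\
q_2&:=\mu_V(2\in I,\,1\notin I)=\ell_2(1-\ell_1)+|P_{12}|^2 .
\end{align*}
Define
\begin{equation}\label{Y}
Y=\log\frac{q_1}{q_2}+\theta_2-\theta_1=\log\frac{\sum_{I'}\mu_{V_0}(I'\cup\{1\})e^{\theta(I')}}{\sum_{I'}\mu_{V_0}(I'\cup\{2\})e^{\theta(I')}},
\end{equation}
where $I'$ runs over the $(m-1)$-subsets of $\{3,\dots,K\}$. Let $\sigma$ exchange the first two coordinates. The last expression shows that $Y$ changes sign under $(V_0,\thb)\mapsto(\sigma V_0,\thb)$.

Put $\xi_1=|P_{12}|^2/(\ell_1(1-\ell_2))$ and $\xi_2=|P_{12}|^2/(\ell_2(1-\ell_1))$. Then $\log(\xi_2/\xi_1)=\eta_1-\eta_2$, and
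\[
|Y-(e_1-e_2)|=|\log(1+\xi_1)-\log(1+\xi_2)|\le\max(\xi_1,\xi_2)\,|\eta_1-\eta_2|.
\]
The vector $(P_{1j})_{j\ge2}$ has a uniform direction and squared norm $\ell_1(1-\ell_1)$. With \eqref{lev}, this gives $\xi_1\prec1/K$, and likewise $\xi_2\prec1/K$. Each $\eta_k$ has the log-concave density $\nu$, so $\eta_1-\eta_2\prec m^{-1/2}$. Therefore
\begin{equation}\label{Yest}
Y=e_1-e_2+O_\prec(\eps K^{-1/2}),\qquad Y\prec\eps .
\end{equation}

\emph{Step 4: the exchange.} Let $J=\Psi_{\sigma V_0}(\thb)-\Psi_{V_0}(\thb)$. Since $\Psi_{\sigma V_0}(\thb)=\Psi_{V_0}(\sigma\thb)$, \eqref{cocycle} gives $J=\Psi_V(\sigma\thb-\thb)$. By the definition of $\Psi_V$ and by \eqref{Y},
\[
e^{J/N}-1=(e^{\theta_2-\theta_1}-1)q_1+(e^{\theta_1-\theta_2}-1)q_2=(e^Y-1)q_2+(e^{-Y}-1)q_1 .
\]
Here $q_i\le\ell_i\prec p$, and $|q_1-q_2|=|\ell_1-\ell_2|\le(\ell_1+\ell_2)|\eta_1-\eta_2|\prec pm^{-1/2}$. So the right side is $O_\prec(p\eps m^{-1/2}+p\eps^2)=O_\prec(K^{-3/2})$, and
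\begin{equation}\label{J}
J\prec K^{-1/2}.
\end{equation}

Let $Z$ be $Y$ clipped to $[-1,1]$, so that $Z=Y$ w.o.p. The function
\[
Z\big(1-\tanh(J/2)\big)e^{-\Psi_{V_0}(\thb)}=\frac{2Z}{e^{\Psi_{V_0}(\thb)}+e^{\Psi_{\sigma V_0}(\thb)}}
\]
changes sign under $V_0\mapsto\sigma V_0$. Its integral against $\varpi$ therefore vanishes. By \eqref{joint}, this means that
\[
\E[Z\,|\,\thb]=\E[Z\tanh(J/2)\,|\,\thb].
\]
By \eqref{D2} and \eqref{Yest}, $D-v_1v_2Z\prec p^2\eps K^{-1/2}$. By \eqref{Yest} and \eqref{J}, $v_1v_2Z\tanh(J/2)\prec p^2\eps K^{-1/2}$. Both variables are bounded, so these estimates hold in $L^2$. As $v_1v_2$ is a function of $\thb$, we obtain $\|\E[D\,|\,\thb]\|_{L^2}\le Cp^2\eps K^{-1/2}$. With \eqref{D}, this proves \eqref{pair}, and hence \eqref{main}.

Inequality \eqref{main2} follows by conditioning on the textures. For $m=1$, $[d_k]=[|x_k|^2]$ has the law of $[G_k]$. The lower bound of the theorem is then the left side of \eqref{chi}, whose proof below does not use it. The case $m=K-1$ follows by duality. \hfill$\blacksquare$

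\section{Proof of Corollary \ref{cor-chi}}
\label{app-chi}
For the upper bound we may assume $m\le K/2$. The variable $x=\log(G_k/b)$ has score $a-be^x$. This differs from the score of $\nu$ by
\[
|N\Lambda(x)-be^x|=\frac{e^x|a-be^x|}{1+e^x}\le\frac{G_k|G_k-a|}b ,
\]
whose second moment is at most $Cm^3/K^2$. Inequality \eqref{poinc} bounds the squared total variation distance by $Cm^2/K$.

For the lower bound, let $\phi_s(t)=|\Gamma(s+it)/\Gamma(s)|^2=\prod_{j\ge0}(1+t^2/(s+j)^2)^{-1}$. The characteristic functions of $\log(G_1/G_2)$ and $\log(B_1/B_2)$ are $\phi_a$ and $\phi_a\phi_b$. For $s\ge1/2$, one has $1/s\le\sum_j(s+j)^{-2}\le3/s$. At $t=\sqrt a$, this gives $\phi_a\ge e^{-3}$ and $\phi_b\le(1+a/b)^{-1}=1-m/K$.

Form the log-ratios of $R=\lfloor K/2\rfloor$ disjoint pairs of coordinates. Turn each log-ratio $x$ independently into a Bernoulli variable with parameter $(2+\cos(\sqrt a\,x))/4$. Under the two models, the sum is binomial with $R$ trials, and the two parameters lie in $[1/4,3/4]$ and differ by some $\delta\ge cm/K$. Such binomial laws are at distance at least $c\min(1,\delta\sqrt R)$, and their distance tends to $1$ if $\delta\sqrt R\to\infty$. This proves \eqref{chi}. The statements about $[d_k]$ follow from \eqref{main} and the triangle inequality. \hfill$\blacksquare$

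\section{Proof of Theorem \ref{thm-out}}
\label{app-out}
We may assume $K$ large. With $\Ub=\Sb^{-1/2}\Xb$, equation \eqref{tyler} gives
\[
\Hb:=\widehat\Mb_{SCM}^{1/2}\widehat\Mb^{-1}\widehat\Mb_{SCM}^{1/2}=\big(\Ub\diag(m/d_k)\Ub^H\big)^{-1},\qquad\Tr\Hb=m .
\]
The normalized $d_k$ depend only on $V$. Hence $\Hb$ is independent of $(\Sb,\xb_0)$, and its law is invariant under unitary (in the real case, orthogonal) conjugation. It follows that
\[
\xb_0^H\widehat\Mb^{-1}\xb_0=KB\xi,\qquad B=\xb_0^H\Sb^{-1}\xb_0\sim\beta'(a,b+\kappa),
\]
where $\xi$ is independent of $B$. Its law is that of $\ub^H\Hb\ub$ for an independent uniform unit vector $\ub$. Thus $\E\xi=1$, and fact (b) gives $\E(\xi-1)^2\le Cm^{-2}\E\|\Hb-\Iden\|_F^2$.

The density of $\log B$ is log-concave, with Fisher information $\mathcal I=a(b+\kappa)/(N+\kappa+1)\le2n$. Its first two derivatives have $L^1$ norms at most $\sqrt{\mathcal I}$ and $2\mathcal I$. For a Borel set $\mathcal A$, the function $\phi(t)=\mathbb P(tB\in\mathcal A)$ therefore satisfies
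\[
|\phi(t)-\phi(1)-(t-1)\phi'(1)|\le Cn(t-1)^2,\qquad t>0 .
\]
This is Taylor's formula when $|t-1|\le1/2$, and follows from $0\le\phi\le1$ otherwise. The total variation distance is thus at most $Cn\,\E(\xi-1)^2$, and it remains to prove
\begin{equation}\label{H}
\E\|\Hb-\Iden\|_F^2\le\frac{Cm^2}{nK}.
\end{equation}
Since $\|\Hb\|_F\le m$, we may work on events of overwhelming probability.

Suppose $m\le K/2$. Then $\widehat\Mb$ is proportional to $\widetilde\Tb=\sum_je^{-\alpha_j}\sv_j\sv_j^H$. By \eqref{frob} and \eqref{alpha}, $\|\widetilde\Tb-\Tb\|_F\prec\sqrt{mK}$. By fact (c), $\|\Sb-\Tb\|_F\prec\sqrt{mK}$. So $\Hb'=\Sb^{1/2}\widetilde\Tb^{-1}\Sb^{1/2}$ has eigenvalues of order one, and $\|\Hb'-\Iden\|_F\prec\sqrt{m/K}$. As $\Hb=m\Hb'/\Tr\Hb'$, we get $\|\Hb-\Iden\|_F\le C\|\Hb'-\Iden\|_F$, which gives \eqref{H}.

Suppose $m>K/2$, so that $n=K-m\ge5$. The matrix $\Hb^{-1}$ is a compression of $\diag(m/d_k)$. By interlacing, its eigenvalues below $1$ can be matched with distinct diagonal entries that are no larger, and those above $1$ with distinct entries that are no smaller. Hence $\|\Hb-\Iden\|_F^2\le\sum_k(d_k/m-1)^2$.

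By duality, $(d_k/m)$ has the law of $(g_k/\bar g)$. Here $g_k=\rho_k^{-1}e^{-\alpha_k}$ is built as in Appendix \ref{app-prox} in dimension $n$, and $\bar g$ is the average of the $g_k$. Since $\sum_k\rho_k\le2K$ w.o.p., we have $\bar g\ge c$, and then
\[
\sum_k(g_k/\bar g-1)^2\le C\sum_k(g_k-1)^2\le C\sum_k(\rho_k^{-1}-1)^2+C\|\alb\|^2 .
\]
With $s=\kappa n\ge5/2$, one has $\E(\rho_k^{-1}-1)^2=(s+2)/((s-1)(s-2))\le C/n$. Together with \eqref{alpha}, this bounds the left side of \eqref{H} by $CK/n\le Cm^2/(nK)$. \hfill$\blacksquare$

\end{document}
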